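# The Encoding Cost of Saturating Shannon's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast MacKay–Neal encoders of Murayama, Kabashima, Saad and Vicente use one or two Boolean additions per transmitted bit. We ask how many operations any encoder must use if it is to saturate Shannon's bound. For every binary-input memoryless symmetric channel with finite output alphabet and capacity $0<R<1$, we prove that a circuit of arbitrary two-input gates needs asymptotically at least $1+R$ gates per transmitted bit. The bound is attained on the erasure channel of capacity $1/2$, where the minimal cost is therefore exactly $3/2$. On the binary symmetric channel the minimal cost tends to $2$ as the noise vanishes.

## I. Introduction

An error-correcting code turns an $N$-bit message $\xi$ into an $M$-bit codeword $z$, from whose corrupted image $y$ the message is to be recovered. Shannon [1] determined the largest rate $N/M$ at which this can be done reliably. His theorem does not say how much work the sender must do.

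Sparse matrices [2] keep this work small. In the MacKay–Neal (MN) codes [3] one sends $z=C_n^{-1}C_s\xi \pmod 2$, where $C_s$ and $C_n$ have $K$ and $L$ ones per row. Murayama, Kabashima, Saad and Vicente [4] analysed them by the replica method. In their analysis Shannon's bound is the point where a ferromagnetic solution, which describes perfect decoding, exchanges dominance with a paramagnetic one. The first is absent for $L=1$ and the second for $K=1$.

They also proposed taking for $C_n$ the bidiagonal matrix $\bar C_n$, so that
$$z_\mu=z_{\mu-1}+(C_s\xi)_\mu \pmod 2. \tag{1}$$
This is the accumulator of [5], and it costs $K$ additions per transmitted bit. With a single addition, they found, one comes close to Shannon's bound but misses it. Is this a defect of their ensemble, or does having both solutions carry a price that every encoder must pay?

Bounded cost is known to be possible. On the erasure channel, Pfister, Sason and Urbanke [6] reach capacity with encoders of the form (1) using three additions per bit; see also [7]. Spatially coupled MN codes reach it with $K=L=2$ [8], which amounts to two three-term equations per bit. For general symmetric channels, bounded degrees suffice [9], and Kasai [10] has proved the prediction of [4] for $K=L=3$. Linear-size encoders of very small depth are given in [11].

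Less is known in the opposite direction. The density bounds of [2,12] concern parity-check matrices without hidden variables. Those of [6] assume random puncturing, and become trivial when every check contains a hidden bit [6, Remark 1]. Exact gate counts are known for particular families, such as Hamming and Hadamard codes [13], and Fan, Li and Yang [14] obtained the leading constant $2$ for pseudorandom functions and hashing. We know of no earlier determination of the constant for achieving the capacity of a noisy channel.

We show that the price is at least $1+R$ gates per bit at capacity $R$, even for nonlinear encoders, and that it is exactly this on the erasure channel with $R=1/2$. The replica picture motivates the argument but is not used in it.

Section II defines the cost and states the results. Section III proves the lower bound, Section IV constructs the matching encoder, and Section V treats weak noise. We summarise in Section VI. Two calculations are left to the appendices.

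## II. Encoders and their cost

Throughout, $W$ is a memoryless channel with binary input, finite output alphabet and capacity $0<R<1$. It is symmetric: an involution of the outputs exchanges $W(\cdot|0)$ and $W(\cdot|1)$. We write $Q$ for the average of these two laws. The entropy $H$, information $I$ and divergence $D$ are in bits.

An *encoder* is a circuit with $N$ input wires and $G$ gates. Each gate applies an arbitrary Boolean function to two earlier wires and produces a new wire. Each of the $M$ codeword bits is a wire, a negated wire or a constant. Fan-out and depth are unrestricted.

A sequence of encoders with $M\to\infty$ *saturates Shannon's bound* if, for uniform messages,
$$N/M\to R,\qquad H(\xi|y)=o(M). \tag{2}$$
The *cost* $\kappa(W)$ is the infimum of $\liminf G/M$ over such sequences. By Fano's inequality, the entropy condition follows from vanishing bit or block error under any decoder. Our constructions have vanishing block error, so the results hold for all three criteria.

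**Theorem 1.** *For every such channel, $\kappa(W)\ge 1+R$.*

**Theorem 2.** *For the erasure channel with erasure probability $1/2$, $\kappa=3/2$. This cost is attained by linear encoders whose block error under Gaussian elimination tends to zero.*

**Theorem 3.** *Let $B=\sum_y\sqrt{W(y|0)W(y|1)}$. Then $\kappa(W)\le 1+R+cB$ for an absolute constant $c$. In particular, on the binary symmetric channel with flip rate $p$, $\kappa=2+O(\sqrt p)$ as $p\to0$.*

## III. The lower bound: counting dangling wires

The *degree* of a wire is the number of gates containing it, as input or as output. Put
$$\ell=\sum_{\text{wires }v}\max(2-\deg v,\,0).$$
For a cheapest sequence of encoders, normalised as below, we prove
$$G+\ell\ge 2M-o(M), \tag{3}$$
$$G-\ell\ge 2N-o(M). \tag{4}$$
Their sum is Theorem 1. Inequality (3) is the paramagnetic requirement that small sets of codeword bits be unconstrained. Inequality (4) is the ferromagnetic requirement that few small changes turn one codeword into another. Both proofs use forms of the peeling procedure of erasure decoding [15]. Wires of small fan-out are also the basis of the lower bound in [14].

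### A. Preliminary reductions

We first enlarge the class of competitors. Call a sequence *admissible* if (2) holds for some message distributions with $H(\xi)=N-o(M)$. Let $\kappa_*\le\kappa(W)$ be the corresponding infimum, which we may assume finite. A diagonal choice gives an admissible sequence with $G/M\to\kappa_*$, and we fix it.

A gate can be removed if it depends on at most one wire, or if one of its inputs is constant on $\{0,1\}^N$. After such removals every gate involves three distinct wires and is, up to negations, an XOR or an AND. Each input of an AND gate has a *controlling* value, which forces the output.

A *relation* is a set $S$ of codeword positions on which some pattern in $\{0,1\}^S$ never occurs. The following is a form of Gallager's argument [2].

**Lemma 1.** *Fix $w$. A family of relations of size at most $w$, with each position in at most $w$ members, has $o(M)$ members.*

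*Proof.* By symmetry of the channel and admissibility,
$$D(P_y\|Q^M)=MR-I(\xi;y)=o(M).$$
Since $R>0$, the channel $W^{\otimes S}$ is injective on distributions, so only the uniform input gives the output law $Q^S$. By compactness, every relation of size at most $w$ has $D(P_{y_S}\|Q^S)\ge c_w>0$. Divergence from a product measure is superadditive over disjoint sets. A greedy choice gives a disjoint subfamily containing at least a fraction $w^{-2}$ of the members. ∎

Constant positions, and pairs of positions carrying the same wire, are relations. Deleting $o(M)$ positions preserves admissibility, and negating a position does not affect (2). We may therefore assume that the codeword consists of $M$ distinct wires, called *transmitted*.

**Lemma 2.** *For each $\delta>0$ there is $\eta>0$ such that, for large $M$, at most $\delta M$ gates have an input that takes one of its two values with probability below $\eta$.*

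*Proof.* Otherwise there are more than $\delta M$ such gates along a subsequence on which $\eta\to0$. The vector $V$ of the offending wires has entropy $o(M)$. Hence
$$N-H(\xi|V)+H(\xi|y,V)=o(M).$$
Choose a value of $V$ for which the corresponding conditional quantity is at most this average, and condition the message on it. The sequence stays admissible. The offending wires are now constant, so $\delta M$ gates can be removed. This contradicts the definition of $\kappa_*$. ∎

### B. The paramagnetic inequality

Fix $w$. A *token* from a wire $v$ is a formula expressing $v$ in terms of transmitted wires. Its size is its number of leaves.

Initially each transmitted wire $v$ is *known*, with its trivial formula, and places a token on $\min(2,\deg v)$ different gates containing it. As long as some unused gate $g$ holds at least two tokens, we use $g$, choosing two of them. There are three cases.

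(a) The gate is an AND and one chosen token comes from its output. Then $g$ *fails*.

In the other two cases the gate equation determines the third wire $v$, by a formula $f$ whose size is the sum of the two sizes.

(b) If $v$ is already known, $g$ *fails at $v$*.

(c) If not, $g$ *succeeds* and $v$ becomes known, with formula $f$. Provided that $\deg v\ge2$ and $f$ has size at most $w$, the wire $v$ places the token $f$ on one other gate containing it.

Suppose the process ends after $s$ successes and $\varphi$ failures. Each token is used at most once, so formulas of size above $w$ are built from disjoint sets of initial tokens. There are at most $2M/w$ of them. The number of tokens ever placed is therefore at least $2M+s-\ell-2M/w$.

On the other hand, an unused gate receives at most one token, a successful gate exactly two, and a failed gate at most three. The total is at most $G+s+2\varphi$, so
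$$2M\le G+\ell+2M/w+2\varphi. \tag{5}$$

We show that each failure gives a relation. A formula is correct on every assignment of the wires that satisfies the gates used to derive it, and no token is derived through a failed gate. Moreover, evaluating the circuit with the output of $g$ negated gives an assignment that violates $g$ and no other gate.

In case (a), let the two tokens come from the input $a$ and the output $o$. On every codeword, if the formula for $a$ takes the controlling value, the formula for $o$ takes the forced value. Choose a message that makes $a$ controlling, and evaluate with $g$ negated. Both formulas remain correct and now give the forbidden combination. The transmitted wires in them thus form a relation.

In case (b), let $f_0$ be the formula of $v$, and let $f_1,\dots,f_k$ come from the gates $g_1,\dots,g_k$ that fail at $v$. On every codeword $f_{i-1}=f_i$. With $g_i$ negated, $f_{i-1}$ still gives the value of $v$ and $f_i$ does not. The transmitted wires in $f_{i-1}$ and $f_i$ thus form a relation.

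These $\varphi$ relations have size at most $4w$. Each formula is used in at most two of them. Sizes increase at every step, so each transmitted wire occurs in $O(w)$ formulas. Lemma 1 gives $\varphi=o(M)$, and since $w$ is arbitrary, (5) implies (3).

### C. The ferromagnetic inequality

Fix an integer $\Delta\ge2$. Call a wire *heavy* if its degree in the original circuit exceeds $\Delta$. There are at most $3G/\Delta$ heavy wires.

We delete gates in rounds. A *leaf* is a wire that is not heavy, lies in exactly one remaining gate, and is not an input of that gate if the gate is an AND. A round deletes every gate containing a leaf, together with one leaf of each such gate, called its *pivot*. We perform the first round, and continue until the next round would delete at most $G/\Delta$ gates. At most $\Delta$ rounds are performed.

What remains is the *core*, with $G'$ gates and $N+G'$ wires. It is again a circuit. Let $u\in\{0,1\}^N$ be its free wires, those that are not outputs of core gates. Each deleted gate determines its pivot from its other two wires, and these are core wires or pivots of later rounds. Hence $\xi\mapsto u$ is a bijection, and
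$$H(u)=N-o(M),\qquad H(u|y)=o(M). \tag{6}$$

Call a core wire *loose* if it is not heavy and either lies in no core gate, or lies in just one, as an input of an AND. Loose wires are free. Let $\lambda$ be their number.

A core wire lying in fewer than two core gates is heavy, a leaf or loose, and there are at most $3G/\Delta$ leaves. Counting incidences gives
$$3G'\ge 2\,(N+G'-\lambda-6G/\Delta).$$
A wire of original degree at most one is either loose or a pivot of the first round, so $\ell\le G-G'+2\lambda$. Together these give
$$G-\ell\ge 2N-4\lambda-12G/\Delta. \tag{7}$$
To obtain (4) it remains to prove that $\lambda=o(M)$ for fixed $\Delta$.

Suppose that $\lambda/M$ is bounded away from zero along a subsequence. Draw arrows to the pivot of each deleted gate from its other two wires. For a loose wire $v$, let $\mathcal D(v)$ be the set reachable from $v$, including $v$. It has at most $w=(\Delta+1)^\Delta$ elements, and each pivot lies in at most $2^\Delta$ such sets. So, for some fixed $\delta>0$, we can choose a set $\mathcal A$ of at least $2\delta M$ loose wires whose sets $\mathcal D(v)$ are disjoint, with no two in the same core gate.

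For a given $u$, call $v\in\mathcal A$ *idle* if it lies in no core gate, or if the other input of its gate has the controlling value. Let $T$ be the set of idle wires. Lemma 2 gives $\mathbb E|T|\ge\delta\eta M$.

Flipping idle wires changes no other core wire, and in particular does not change $T$. The cube $\{0,1\}^N$ is therefore partitioned into subcubes, each having its set $T$ as free coordinates. Let $Z$ be the subcube containing $u$. The numbers $2^{|T|-N}$ sum to one over the subcubes, so $H(Z)\le N-\mathbb E|T|$. By (6),
$$H(u|Z)\ge \mathbb E|T|-o(M).$$

Given $Z$, each idle bit affects at most $w$ transmitted wires, different idle bits affect different wires, and all other transmitted wires are fixed. Since $R<1$, the $w$-fold repetition of a bit over $W$ has capacity $1-c'$ with $c'>0$. Hence $I(u;y|Z)\le(1-c')\mathbb E|T|$, and
$$H(u|y)\ge H(u|y,Z)\ge c'\delta\eta M-o(M).$$
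This contradicts (6), which proves (4) and Theorem 1.

### D. The case of general MN codes

The bound also applies to MN codes whose matrix $C_n$ is not triangular, and which therefore do not directly define a small circuit.

**Corollary.** *Let $C_s$ be any $M\times N$ binary matrix and $C_n$ any invertible $M\times M$ one. If the codes $z=C_n^{-1}C_s\xi$ satisfy (2) for uniform messages, the mean row weights obey $K+L\ge3+R-o(1)$.*

*Proof.* We may assume $K+L$ bounded. Split each row of $C_s\xi+C_nz=0$ of weight $d\ge3$ into $d-2$ three-term equations, using $d-3$ new variables. Rows of weight one give constant codeword bits, so by Lemma 1 there are $o(M)$ of them. We obtain $(K+L-2)M+o(M)$ three-term equations. Remove all shorter equations by repeated substitution. The rest are linearly independent, and we treat them as XOR gates.

Lemma 2 is needed only for AND gates. The ordering of the gates was used only to violate one gate alone, and to choose $N$ free wires of the core that include the loose ones. Both are possible for independent linear equations. Hence (3) and (4) hold. ∎

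Thus no choice of matrices with mean row weights $K=1$ and $L=2$ saturates Shannon's bound, however irregular or structured.

## IV. Attaining the bound: the erasure channel

The optimal encoder is composed of two codes from the families that fail in [4]. The first has $K=1$, $L=2$ and the second has $K=2$, $L=1$.

Let $N$ be even and $n=2N$. Let $C_s$ be an $n\times N$ matrix with a single one per row and two per column. Let $A$ be an $N\times n$ matrix with two ones per row and a single one per column. Choose both uniformly and independently, and compute
$$\sigma=\bar C_n^{-1}C_s\xi,\qquad b=A\sigma \pmod 2. \tag{8}$$
We transmit $\xi$ and $b$, but not $\sigma$. This takes fewer than $3N$ gates for $2N$ bits. Here $\ell=N+O(1)$, so both (3) and (4) are tight.

To gain a margin, fix a small $\delta>0$ and send $\lfloor4\delta N\rfloor$ bits of each of $\xi$ and $b$ a second time, which needs no gates. With probability $1-o(1)$, the set $E$ of message bits never received has $|E|\le(1-\delta)N/2$, and some set $U$ of $N/2$ bits of $b$ is received. Fix such sets $E$ and $U$. They are independent of the matrices.

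Gaussian elimination fails only if some nonzero message is *ambiguous*, meaning that it is supported in $E$ and gives $b=0$ on $U$.

Every message bit enters the accumulator twice, so $\sigma_n=0$. Read cyclically, $\sigma$ changes value $2j$ times when $\xi$ has weight $j$. Complementing $\sigma$ does not alter $A\sigma$. Define the *span* $m\le n/2$ of the message as the smaller of the weights of $\sigma$ and its complement. The expected number of ambiguous messages of weight $j$ and span $m$ is at most
$$a(j,m)=\frac nj\binom{m-1}{j-1}\binom{n-m-1}{j-1}\;\frac{\binom{|E|}{j}}{\binom n{2j}}\;P_m, \tag{9}$$
where
$$P_m=\binom nm^{-1}\sum_i\binom{N/2}{i}\binom{N}{m-2i}.$$
The first three factors in (9) count the cyclic words of weight $m$ with $2j$ changes, as in the accumulator enumerator of [5]. The ratio is the probability that these changes are produced by $j$ message bits from $E$. The factor $P_m$ is the probability that the word takes equal values on each pair of sites selected by a row of $A$ in $U$.

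Appendices A and B show that, for every fixed $m_0$,
$$\sum_{m>m_0}\sum_j a(j,m)\le\varepsilon(m_0)+o(1),\qquad \varepsilon(m_0)=\sum_{m>m_0}(1-\delta/4)^m. \tag{10}$$
Appendix A also shows that the expected number of all nonzero messages of span at most $m_0$ is bounded as $N\to\infty$.

By Markov's inequality there are matrices with two properties. Only $O(1)$ nonzero messages have span at most $m_0$. In addition, the probability over the erasures that a message of larger span cannot be distinguished from zero is at most $3\varepsilon(m_0)+o(1)$.

For each message of span at most $m_0$, choose a bit in its support and fix that bit to zero. This removes $O(1)$ message bits, and no two remaining messages differ by one of small span. The block error is then at most $3\varepsilon(m_0)+o(1)$.

Let $N\to\infty$, then $m_0\to\infty$, then $\delta\to0$, and take a diagonal sequence. Its rate tends to $1/2$, its block error tends to zero, and $G/M\le3/2$. With Theorem 1, this proves Theorem 2.

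## V. The case of weak noise

We use a theorem of Ishai, Kushilevitz, Ostrovsky and Sahai [16]. It provides a random function $\{0,1\}^k\to\{0,1\}^k$, computable with $O(k)$ two-input gates, whose values at any two distinct points are independent and uniform. Padding and truncating gives such a function from $k$ to $k'$ bits with $O(k+k')$ gates. Following an idea of [14], we shorten the message with a graph before hashing it.

Fix a small $\eta>0$ and let $N=\lfloor(R-2\eta)M\rfloor$. Place the message bits on the edges of a multigraph with $k=\lceil4BN\rceil$ vertices. If all endpoints are chosen uniformly and independently, the expected number of cycles of length $i$ is at most $(2N/k)^i\le(2B)^{-i}$. Some multigraph therefore has
$$\sum_{\text{cycles }\Gamma}(3B/2)^{|\Gamma|}\le3.$$
For fixed $i_0$ it has $O(1)$ cycles of length at most $i_0$. Delete one edge of each and fix its bit to zero. The remaining cycles satisfy $\sum B^{|\Gamma|}\le3(2/3)^{i_0}$.

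Let $\partial\xi$ list the sums of the message bits at each vertex. It costs at most $2N$ gates. Transmit $\xi$, followed by an $(M-N)$-bit hash of $\partial\xi$. By the standard inequality $1-R\le B$, the total cost is $2N+O((B+\eta)M)$.

Maximum-likelihood decoding fails only if some $\xi'\ne\xi$ is at least as likely as $\xi$. There are two possibilities.

If $\partial\xi'=\partial\xi$, the two codewords differ on an edge-disjoint union of cycles. Flipping one of these cycles alone must then not reduce the likelihood. For a given cycle $\Gamma$ this has probability at most $B^{|\Gamma|}$, so the total is at most $3(2/3)^{i_0}$.

If $\partial\xi'\ne\partial\xi$, the hash of $\partial\xi'$ is uniform and independent of $y$. By the law of large numbers, with probability $1-o(1)$ the transmitted word satisfies
$$W^M(y|z)\ge2^{M(R-\eta)}Q^M(y).$$
For each $y$, at most $2^{M(1-R+\eta)}$ words satisfy this inequality. Each is the codeword of such a $\xi'$ with probability at most $2^{N-M}$. The total is at most $2^{-\eta M}+o(1)$.

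Fix a hash function that does at least as well as the average. Letting $M\to\infty$, $i_0\to\infty$ and $\eta\to0$ gives $\kappa(W)\le2R+cB\le1+R+cB$. On the binary symmetric channel $B=2\sqrt{p(1-p)}$, while Theorem 1 gives $\kappa\ge2-B$. This proves Theorem 3.

## VI. Summary

An encoder that saturates Shannon's bound must leave small sets of codeword bits unconstrained, and must admit few small changes of the codeword. The first requirement favours dangling wires and the second penalises them. Together they force at least $M+N-o(M)$ two-input gates. This explains why one addition per bit, as in the $K=1$ codes of [4], can never suffice.

On the erasure channel of capacity $1/2$, a single accumulator between two random pairings meets the bound, so nonlinear gates bring no advantage there.

This is the only channel for which we have found the exact cost. We do not know whether $1+R$ is attained for any other. Only the sender's work has been counted: the codes of Section IV are decoded by Gaussian elimination, and those of Section V by exhaustive search. The least encoding cost compatible with belief propagation decoding remains open.

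## Appendix A: The number of ambiguous messages

**Small span.** Let $m\le\eta n$ for a small constant $\eta$, and note that $j\le m$. We have
$$\frac nj\binom{n-m-1}{j-1}\le\frac{n^j}{j!},\qquad \binom{|E|}j\le\frac{|E|^j}{j!},\qquad \binom n{2j}\ge\frac{(n-2j)^{2j}}{(2j)!}.$$
Since $\binom{2j}{j}\le4^j$, it follows that
$$a(j,m)\le\binom{m-1}{j-1}\left(\frac{4|E|\,n}{(n-2j)^2}\right)^jP_m. \tag{A1}$$
Replacing $|E|$ by $N$ and $P_m$ by $1$ bounds the expected number of all messages of weight $j$ and span $m$. This is $O(1)$ for fixed $m$, as used in Section IV.

Next,
$$\sum_i\binom{N/2}i\binom N{m-2i}\le\frac{N^m}{m!}\sum_i\frac1{i!}\left(\frac{m^2}{2N}\right)^i\le\frac{N^me^{\eta m}}{m!}.$$
With $\binom nm\ge(n-m)^m/m!$, this gives $P_m\le[e^\eta/(2-2\eta)]^m$. Using $4|E|\le(1-\delta)n$ and summing (A1) over $j$, we find
$$\sum_ja(j,m)\le\left[\frac{(1-\delta/2)\,e^\eta}{(1-\eta)(1-2\eta)^2}\right]^m\le(1-\delta/4)^m,$$
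once $\eta$ is small enough in terms of $\delta$.

**Large span.** Let $m>\eta n$. Put $\alpha=j/N$ and $\gamma=m/n$, and let $h$ be the binary entropy in nats. Nonzero terms have $\alpha\le\min(2\gamma,1/2)$.

The number of cyclic words in (9) is, up to polynomial factors, $\binom mj\binom{n-m}j$. Its exponent per site is
$$\gamma\, h\!\left(\frac{\alpha}{2\gamma}\right)+(1-\gamma)\,h\!\left(\frac{\alpha}{2-2\gamma}\right)=h(\alpha)+\alpha\ln2+(1-\alpha)h(q)-h(\gamma),$$
where $q=(\gamma-\alpha/2)/(1-\alpha)$. Also $\binom{|E|}j\le(1-\delta)^j\binom{N/2}j$. Stirling's formula therefore gives, uniformly,
$$a(j,m)\le N^{O(1)}\exp\{N[\Phi(\alpha,\gamma)+\alpha\ln(1-\delta)]\}, \tag{A2}$$
with
$$\Phi(\alpha,\gamma)=F(\alpha,\gamma)+J(\gamma)-4h(\gamma),$$
$$F=2\alpha\ln2+2(1-\alpha)h(q)+\tfrac12h(2\alpha),\qquad J=\max_{\gamma_1+\gamma_2=2\gamma}\left[\tfrac12h(\gamma_1)+h(\gamma_2)\right].$$

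Appendix B shows that $\Phi<0$ for $0<\gamma\le1/2$, except that $\Phi(1/4,1/2)=0$. The bracket in (A2) is thus continuous and strictly negative on the compact region $\eta\le\gamma\le1/2$. The terms of large span have an exponentially small sum, which completes the proof of (10).

## Appendix B: Evaluation of the exponent

Let $\Psi(\gamma)=\max_\alpha\Phi(\alpha,\gamma)$. This is continuous on $[0,1/2]$, with $\Psi(0)=0$. At $\gamma=1/2$ we have $\Phi=\frac12[h(2\alpha)-\ln2]$, so $\Psi(1/2)=0$, attained only at $\alpha=1/4$. We must show that $\Psi<0$ in between. Fix $0<\gamma<1/2$ and write $x=\gamma/(1-\gamma)$.

The function $F$ is strictly concave in $\alpha$, and
$$\frac{\partial F}{\partial\alpha}=\ln\frac{4q(1-q)(1-2\alpha)}{2\alpha}$$
runs from $+\infty$ to $-\infty$. At the maximum put $r=q/(1-q)\in(0,1)$. Then $\alpha=2r/(1+6r+r^2)$, and the identity $\gamma=\alpha/2+(1-\alpha)q$ becomes
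$$x=\frac{r(2+5r+r^2)}{1+5r+2r^2}. \tag{B1}$$

The maximum defining $J$ is also interior. It has $\gamma_2=t/(1+t)$ and $\gamma_1=t^2/(1+t^2)$ for some $t\in(0,1)$, so that
$$x=\frac{t(1+t+2t^2)}{2+t+t^2}. \tag{B2}$$

At these maxima $\partial F/\partial\gamma=-2\ln r$ and $J'=-2\ln t$. Hence
$$\Psi'(\gamma)=2\ln\frac{x^2}{rt}.$$
As $x\to0$, equations (B1) and (B2) give
$$r=\tfrac x2\left(1+\tfrac54x+O(x^2)\right),\qquad t=2x\left(1-x+O(x^2)\right).$$
Thus $rt/x^2=1+x/4+O(x^2)$, and $\Psi$ is negative just to the right of zero.

We now show that $\Psi'$ has at most one zero in $(0,1/2)$. At a zero put $k=x/t=r/x$. Then $r=k^2t$, and (B2) gives $1/2<k<1$. Equations (B2) and (B1) read
$$(2-k)t^2+(1-k)t+1-2k=0,$$
$$(2-k)k^4t^2+5(1-k)k^2t+1-2k=0.$$
Subtracting them gives
$$t=\frac{5k^2-1}{(2-k)(1+k)(1+k^2)}. \tag{B3}$$
Substituting this in the first equation and clearing denominators, we obtain
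$$k^2(5k^2-1)(5-k^2)+(1-2k)(2-k)(1+k)^2(1+k^2)^2=0.$$
Divide by $k^4$ and set $s=k+1/k>2$. The equation becomes
$$2s^4-s^3-15s^2+36=(s-2)(2s^3+3s^2-9s-18)=0.$$
The cubic is strictly increasing for $s\ge2$, so there is at most one solution $s$. It determines $k$, then $t$ by (B3), and then $\gamma$ by (B2).

If $\Psi$ were nonnegative somewhere in $(0,1/2)$, it would vanish at an interior point as well as at both ends. Rolle's theorem would then give two zeros of $\Psi'$. Hence $\Psi<0$ on $(0,1/2)$. ∎

## References

[1] C. E. Shannon, Bell Syst. Tech. J. **27**, 379 (1948).

[2] R. G. Gallager, *Low-Density Parity-Check Codes* (MIT Press, 1963).

[3] D. J. C. MacKay and R. M. Neal, "Good codes based on very sparse matrices," in *Cryptography and Coding*, LNCS 1025 (1995).

[4] T. Murayama, Y. Kabashima, D. Saad and R. Vicente, "Statistical physics of regular low-density parity-check error-correcting codes," Phys. Rev. E **62**, 1577 (2000).

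[5] D. Divsalar, H. Jin and R. J. McEliece, "Coding theorems for 'turbo-like' codes," Proc. Allerton Conference (1998).

[6] H. D. Pfister, I. Sason and R. Urbanke, "Capacity-achieving ensembles for the binary erasure channel with bounded complexity," arXiv:cs/0409026.

[7] H. D. Pfister and I. Sason, "Capacity-achieving ensembles of accumulate-repeat-accumulate codes for the erasure channel with bounded complexity," arXiv:cs/0512006.

[8] N. Obata, Y.-Y. Jian, K. Kasai and H. D. Pfister, "Spatially-coupled multi-edge type LDPC codes with bounded degrees that achieve capacity on the BEC under BP decoding," Proc. ISIT (2013).

[9] C.-H. Hsu and A. Anastasopoulos, "Capacity-achieving codes with bounded graphical complexity on noisy channels," arXiv:cs/0509062.

[10] K. Kasai, "MacKay–Neal codes achieve capacity under MAP decoding," arXiv:2610.10277.

[11] Y. Li, "Capacity-achieving codes with inverse-Ackermann-depth encoders," arXiv:2512.11443.

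[12] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," IEEE Trans. Inf. Theory **49**, 1611 (2003).

[13] Z. Li, S.-J. Lin and Y. S. Han, "On the exact lower bounds of encoding circuit sizes of Hamming codes and Hadamard codes," arXiv:1804.09903.

[14] Z. Fan, J. Li and T. Yang, "The exact complexity of pseudorandom functions and the black-box natural proof barrier for bootstrapping results in computational complexity," Proc. STOC (2022).

[15] M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman, "Efficient erasure correcting codes," IEEE Trans. Inf. Theory **47**, 569 (2001).

[16] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, "Cryptography with constant computational overhead," Proc. STOC (2008).
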